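# Acceleration of nonlinear Landweber iteration by step sizes alone in Hilbert and $L^q$ spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the choice of step sizes alone can lower the order of the number of Landweber steps for nonlinear ill-posed equations. The operator maps $L^q$, $1<q\le 2$, into a Hilbert space and has degree $(1,1)$ of nonlinearity near a solution. The initial guess is close to that solution. We construct a deterministic step size rule which decreases the Bregman distance in every step. For $q=2$ and noise level $\delta$, the discrepancy principle stops the iteration after $O(\delta^{-1})$ steps up to a logarithmic factor, instead of $O(\delta^{-2})$. No Krylov method has a better worst-case exponent, even for linear equations. For $q<2$ we obtain the exponent $4/(4-q)$, which is not claimed to be optimal. Under range invariance and a source condition we prove the usual error rates together with smaller iteration numbers.

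**Key words:** Iterative regularization, Landweber iteration, step size control, Chebyshev polynomials, degree of nonlinearity, Bregman distance

**AMS subject classifications:** 47J06, 65J15, 65J20, 65F10

## 1 Introduction

Let $\mathcal X=L^q$ with $1<q\le2$ and let $\mathcal Y$ be a Hilbert space. We study the ill-posed equation

$$F(x)=y,\qquad F:\mathcal D(F)\subseteq\mathcal X\to\mathcal Y, \tag{1}$$

with data $y^\delta$ satisfying $\|y^\delta-y\|\le\delta$. Put $p=q/(q-1)$ and $J_p(\xi)=|\xi|^{p-2}\xi$. The Landweber iteration [6, 16] is

$$r_n=F(x_n)-y^\delta,\quad g_n=F'(x_n)^*r_n,\quad \xi_{n+1}=\xi_n-\mu_ng_n,\quad x_{n+1}=J_p(\xi_{n+1}). \tag{2}$$

Hein and Kazimierski [7] proposed to accelerate iterations of this type through the step size $\mu_n$, by minimizing a bound for the next Bregman distance. In their nonlinear example this lowered the iteration number from 119982, for an explicit step size, to 2692. For both rules, however, their theory gives the bound $N(\delta)\le C\delta^{-2}$ in these spaces, which also holds for a constant step size. This leaves open whether step size control can change the *order* of $N(\delta)$ for a nonlinear ill-posed problem, and by how much.

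We answer this for operators of degree $(1,1)$ of nonlinearity, a class that contains the nonlinear example of [7], and for initial guesses close to a solution. We construct step sizes for (2) such that

$$N(\delta)\le C\,\delta^{-\gamma}\,\bigl(\log(2+1/\delta)\bigr)^{C}$$

with the following exponents (Theorem 6.3). The last column assumes in addition range invariance and a source condition of order $\nu\in(0,1]$.

| | no source condition | order $\nu$ |
|---|---|---|
| usual exponent for bounded step sizes | $2$ | $\frac{2}{1+\nu}$ |
| $\gamma$ for $q=2$ | $1$ | $\frac1{1+\nu}$ |
| $\gamma$ for $1<q<2$ | $\frac4{4-q}$ | $\frac{4-\nu(2-q)}{(1+\nu)(4-q)}$ |

For $q=2$ these are the worst-case exponents of the conjugate gradient method for *linear* equations, and they cannot be improved. For the space $L^{1.1}$ used in [7], the exponent drops from $2$ to below $1.38$, and for $\nu=1$ from $1$ to below $0.54$. Our rule differs from the one in [7], and we prove no acceleration for that rule.

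The usual ways to speed up (2) change the search direction, by inner conjugate gradient steps [5], momentum [9] or Anderson mixing [4]. Acceleration by step sizes alone is classical for linear equations, where Chebyshev steps are used [18]. Their stable ordering is due to Lebedev and Finogenov [13] and was analysed further in [1]. For smooth convex minimization the silver step sizes [2] give a partial acceleration, and no predetermined sequence has a better order [10, 17].

The closest earlier work is that of Liu, Zeng and Zhang [14]. They run clipped Chebyshev cycles of adaptively chosen length on functions with Lipschitz gradient and Hessian. Up to logarithms, they reach gradient norm $\epsilon$ in $\epsilon^{-7/4}$ steps, and in $\epsilon^{-3/4}$ steps in the convex case. For (1) one needs $\epsilon\approx\delta^2$. A bound of the form (initial gap)$\,\times\,\epsilon^{-7/4}$ therefore gives at best $\delta^{-3/2}$, even when the gap is $\delta^2$.

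The main new tool here is a cycle of $2^m-1$ steps, with sum of order $4^m$, that tolerates arbitrary step-dependent *relative* perturbations of size $cm^{-C}$. It is obtained by raising Chebyshev steps to a power slightly below one.

Section 2 collects the assumptions and Section 3 presents the algorithm. Section 4 treats a perturbed linear recursion, which is applied to one cycle of (2) in Section 5. Section 6 contains the convergence results and the bound for $N(\delta)$. Section 7 discusses optimality and a nonlinear application.

## 2 Preliminaries

All spaces are real. For $\xi,\tilde\xi\in L^p$ with $x=J_p(\xi)$ and $\tilde x=J_p(\tilde\xi)$, the Bregman distance is

$$\Delta(\tilde x,x)=D(\xi,\tilde\xi):=\tfrac1p\|\xi\|^p-\tfrac1p\|\tilde\xi\|^p-\langle\xi-\tilde\xi,\tilde x\rangle .$$

Let $x_*=J_p(\xi_*)$ solve (1), and let $\mathcal B_\varrho$ be the closed ball of radius $\varrho$ around $x_*$. We write $\Delta_n=\Delta(x_*,x_n)$ and $\Omega(x)=\frac12\|F(x)-y^\delta\|^2$. We assume:

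**(A1)** $\mathcal X=L^q$ over some measure space, $1<q\le2$, and $\mathcal Y$ is a Hilbert space.

**(A2)** $F$ is Fréchet differentiable on $\mathcal B_{2\varrho}\subseteq\mathcal D(F)$ with $\|F'(x)\|\le K$. On this ball

$$\|F(\tilde x)-F(x)-F'(x)(\tilde x-x)\|\le C_F\|\tilde x-x\|\,\|F(\tilde x)-F(x)\|, \tag{3}$$

and $L:=2C_F\varrho<1$.

**(A3)** The initial guess $x_0=J_p(\xi_0)$ satisfies $\{x:\Delta(x_*,x)\le\Delta_0\}\subseteq\mathcal B_\varrho$.

The next assumption is needed only for the results under source conditions.

**(A4)** With $A_*=F'(x_*)$ we have $F'(x)=R_xA_*$ and $\|R_x-I\|\le C_F\|x-x_*\|$ on $\mathcal B_\varrho$. Moreover, there are $\nu\in(0,1]$ and $C_S$ such that for every $t\ge1$ some $\chi^t\in\mathcal Y$ satisfies

$$D(\xi_0+A_*^*\chi^t,\xi_*)+t^{-1}\|\chi^t\|^2\le C_S\,t^{-\nu}.$$

The case $q=2$ covers every Hilbert space. Inequality (3) says that $F$ has degree $(1,1)$ in the sense of [8]. It implies the tangential cone condition with constant $L$ on $\mathcal B_\varrho$. Assumption (A3) holds if $x_0$ is close to $x_*$.

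The source condition in (A4) holds with $\nu=1$ if $\xi_*-\xi_0\in\mathcal R(A_*^*)$. For $q=2$ it holds if $x_*-x_0\in\mathcal R((A_*^*A_*)^{\nu/2})$, by the spectral theorem.

Until Section 6, the generic constants $c,C>0$ depend only on $q$, $C_F$, $\varrho$ and $\|x_*\|$. The symbol $\asymp$ means equality up to such constants.

Let $M_\xi:L^p\to L^2$ be multiplication by $\sqrt{p-1}\,|\xi|^{(p-2)/2}$. Put

$$B_\xi=M_\xi^*M_\xi=J_p'(\xi),\qquad E_\xi(\zeta)=\|M_\xi\zeta\|^2+\|\zeta\|^p .$$

For $p=2$ we have $M_\xi=B_\xi=I$.

**Lemma 2.1.** *Assume (A1).*

*(i) $D(\xi+\zeta,\xi)\asymp\langle\zeta,J_p(\xi+\zeta)-J_p(\xi)\rangle\asymp E_\xi(\zeta)$.*

*(ii) If $p>2$ and $e=E_\xi(\zeta)^{1/2-1/p}$, then $\|M_{\xi+\zeta}-M_\xi\|\le Ce$ and*

$$\|(B_{\xi+\zeta}-B_\xi)\phi\|\le Ce\,(\|M_\xi\phi\|+e\|\phi\|),\qquad\phi\in L^p.$$

*(iii) $\|x-\tilde x\|^2\le C\Delta(\tilde x,x)$ for $x,\tilde x\in\mathcal B_\varrho$.*

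PROOF. For real $a,b$, both $\int_0^1|a+sb|^{p-2}ds$ and $\int_0^1(1-s)|a+sb|^{p-2}ds$ are comparable to $|a|^{p-2}+|b|^{p-2}$, by homogeneity and compactness. This gives (i).

Distinguishing $|b|\le|a|/2$ from $|b|>|a|/2$, we find

$$\bigl||a+b|^{(p-2)/2}-|a|^{(p-2)/2}\bigr|^{2p/(p-2)}\le C(|a|^{p-2}b^2+|b|^p).$$

Hölder's inequality now bounds $\tilde M=M_{\xi+\zeta}-M_\xi$. Since multiplications commute, $B_{\xi+\zeta}-B_\xi=2\tilde M^*M_\xi+\tilde M^*\tilde M$. This proves (ii).

For (iii), put $\zeta=\xi-\tilde\xi$ and write $x-\tilde x=\bar B\zeta$, where $\bar B$ is the mean of $B$ over the segment from $\tilde\xi$ to $\xi$. Then use $\|\bar B\zeta\|^2\le\|\bar B\|\langle\zeta,\bar B\zeta\rangle$ and (i). ■

An estimate of the following form is used as an assumption in [12]. It is a consequence of (3).

**Lemma 2.2.** *Assume (A2). For $x\in\mathcal B_{3\varrho/2}$, $\|h\|\le\varrho/4$ and $k\in\mathcal X$,*

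$$\|(F'(x+h)-F'(x))k\|\le10\,C_F\bigl(\|h\|\,\|F'(x)k\|+\|k\|\,\|F'(x)h\|\bigr).$$

PROOF. By homogeneity we may take $\|k\|=\|h\|$. With $R(x,v)=F(x+v)-F(x)-F'(x)v$ we have

$$(F'(x+h)-F'(x))k=R(x,h+k)-R(x,h)-R(x+h,k).$$

By (3), $\|F(x+v)-F(x)\|\le2\|F'(x)v\|$ for $\|v\|\le\varrho/2$. Applying (3) to the three terms therefore gives the bound $C_F\|h\|(10\|F'(x)h\|+6\|F'(x)k\|)$. ■

## 3 The algorithm

For $\omega\in[0,\pi]$ define ordered lists of angles by $\Theta_0(\omega)=\emptyset$ and

$$\Theta_{j+1}(\omega)=\Bigl(\Theta_j(\tfrac\omega2),\ \ 2^{-j}(\pi-\tfrac\omega2),\ \ \Theta_j(\pi-\tfrac\omega2)\Bigr). \tag{4}$$

This is a variant of the ordering in [13], arranged in the block–step–block pattern familiar from [2]. Fix a *level* $m\ge1$ and assign to an angle $\vartheta$ the step size

$$\mu=\bigl(\sin\tfrac\vartheta2\bigr)^{-2a},\qquad a=\frac m{m+1}.$$

The $2^j-1$ steps belonging to a list $\Theta_j(\omega)$ with $j\le m$ form a *block of order $j$*. The block belonging to $\Theta_m(0)$ is the *cycle of level $m$*. Within a block, $t_n$ and $\ell_n$ denote the sums of the steps before and after $\mu_n$.

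**Lemma 3.1.** *Let $1\le j\le m$ and $\lambda\in[0,1]$.*

*(i) The steps of a block of order $j$ lie in $[1,4^j]$, and their sum lies in $[4^j/40,\,2\cdot4^j]$. Moreover, $\mu_n\le160(1+\min\{t_n,\ell_n\})$.*

*(ii) Let $\Pi(\lambda)$ be the product of the factors $1-\mu_n\lambda$ over an initial or final segment of a block, and let $t$ be the sum of these steps. Then $|\Pi(\lambda)|\le Cm^{10}/(1+t\lambda)$.*

*(iii) If $P$ is the product over the whole cycle and $t$ is the sum of its steps, then $P(\lambda)^2(1+2t\lambda)\le1$.*

PROOF. (i) The middle angle of a block of order $j$ lies in $[2^{-j}\pi,2^{1-j}\pi]$. Hence $\sin^{-2}(\vartheta/2)\in[4^j/10,4^j]$, and taking the power $a$ loses at most a factor 4. So the middle step lies in $[4^j/40,4^j]$. All claims follow from (4), because every step is the middle step of some sub-block.

(ii) Write $\lambda^{1/a}=z=\sin^2(\theta/2)$ with $\theta\in[0,\pi]$. Each factor equals $1-w^a$ with $w=z/\sin^2(\vartheta/2)$. We use

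$$|1-w^a|\le|1-w|\quad(w\ge0),\qquad |1-w^a|\le a|1-w|\quad(w\ge1). \tag{5}$$

Let $k=2^i$ and $b=k\sqrt z$. Induction with $\cos2\alpha=2\cos^2\alpha-1$ gives

$$\prod_{\vartheta\in\Theta_i(\omega)}(1-w)=\frac{\cos k\theta-\cos\omega}{\cos\theta-\cos(\omega/k)}\cdot\frac{\sin^2(\omega/2k)}{\sin^2(\omega/2)}, \tag{6}$$

where removable singularities are filled in by continuity.

The second fraction is at most $\pi^2/(4k^2)$. The first is a divided difference of the Chebyshev polynomial of degree $k$, so its modulus is at most $k^2$. Its modulus is also at most $1/|z-\sin^2(\omega/2k)|$. Hence (6) has modulus at most $12/(1+b^2)$.

By (6), the list $\Theta_i(\omega)$ contains every angle $(\omega+2\pi l)/k\le\theta$ with $l\ge1$. Thus at least $b/\pi-3/2$ of its factors have $w\ge1$.

Call a block of order $i$, together with the adjacent middle step of order $i+1$, a *pair of order $i$*. By (5), the product over such a pair has modulus at most

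$$\frac{12(1+4b^2)}{1+b^2}\,a^{b/\pi-3/2}\le144\,e^{-b/(7m)}. \tag{7}$$

If $b\le1/2$, all its factors lie in $[0,1]$. So its modulus can exceed 1 only if $1/2<b<35m$, which happens for at most $\log_2(140m)$ orders $i$.

By (4), every initial or final segment is a union of pairs of distinct orders. The pairs other than the longest one contribute at most $144^{\log_2(140m)}\le Cm^8$. For the longest pair we have $t\le8\cdot4^i$ and $4^i\lambda\le4(1+b^2)$. By (7), its product times $1+t\lambda$ has modulus at most $Cm^2$.

(iii) If all $\mu_n\lambda\le1$, then $0\le P(\lambda)\le e^{-t\lambda}$ and the claim follows. Otherwise put $k=2^m$. For $\omega=0$ the product (6) equals $\sin^2(k\theta/2)/(k^2z)$, and its derivative at $z=0$ shows that $t\le k^2/3$. The smallest angle is $2\pi/k$, so $v:=k^2z\ge4$ and $\lambda\le4z$. Now (5) gives $P^2(1+2t\lambda)\le(1+8v/3)/v^2<1$. ■

Fix parameters $\varepsilon_0\in(0,1)$ and $\kappa>0$, and put $\varepsilon_m=\varepsilon_0m^{-\kappa}$ for $m\ge1$. Let $r$ and $g$ be the residual and the gradient at a point $\xi$. With $H=4^m$ and $E=E_\xi(Hg)$, we call the level $m$ *admissible at $\xi$* if

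$$\text{(a)}\ \ E\le\varepsilon_m^2H\|r\|^2,\qquad\text{(b)}\ \ H\|r\|^2\le\varepsilon_m^2,\qquad\text{(c)}\ \ HE^{1-2/p}\le\varepsilon_m^2. \tag{8}$$

Condition (c) is omitted for $q=2$.

The line search of [7], transferred to (2), solves $\langle g,x-J_p(\xi-\mu g)\rangle\approx\|r\|^2$. By Lemma 2.1(i), condition (a) keeps $H$ safely below this step size. Thus the line search step fixes the scale of a whole cycle. Conditions (b) and (c) control the variation of $F'$ and of $J_p'$.

**Algorithm 3.1.**

*(S0) Choose $\xi_0$ and $\tau>(1+L)/(1-L)$. Set $n=0$ and $m=0$.*

*(S1) If $\|r_n\|\le\tau\delta$, stop and put $N(\delta)=n$.*

*(S2) Replace $m$ by the largest level in $\{1,\dots,m+1\}$ that is admissible at $\xi_n$.*

*(S3) Perform $2^m-1$ steps of (2) with the step sizes of the cycle of level $m$. Increase $n$ accordingly and go to (S1).*

**Choice of the parameters.** All results below require the following choices, made in this order.

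1. The exponent $\kappa$ is at least a certain absolute constant.
2. The number $\varepsilon_0$ is sufficiently small, depending on $q,C_F,\varrho,\|x_*\|$ and $\tau$.
3. Equation (1) is scaled so that $K$ is sufficiently small, depending on the same quantities and on $\varepsilon_0$.

None of them depends on $\delta$ or $\nu$. The scaling leaves (3) unchanged and amounts to multiplying all step sizes by one constant. It ensures that $K\le1$ and $K\|M_\xi\|\le1$ whenever $J_p(\xi)\in\mathcal B_\varrho$.

It also makes level 1 admissible whenever $x_n\in\mathcal B_\varrho$ and (S1) does not stop. Indeed, in that case $\|r_n\|\le K\varrho\tau/(\tau-1)$ and $\|g_n\|\le K\|r_n\|$.

From now on $\Gamma$ denotes an expression $Cm^k$ with an absolute exponent $k$. It may change from line to line and does not depend on $\varepsilon_0$ or $\kappa$. Only finitely many such expressions occur. The first two choices therefore make every product $\Gamma\varepsilon_m$ as small as we wish, uniformly in $m$.

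## 4 On an auxiliary problem

Let $T$ be a self-adjoint operator on a Hilbert space with $0\le T\le I$. Put $H=4^m$ and $S=T+H^{-1}I$. With the steps of the cycle of level $m$, consider

$$u_{n+1}=(I-\mu_nT)u_n+f_n,\qquad\|f_n\|\le\varepsilon\mu_n\bigl(\|Su_n\|+U/H\bigr),\qquad\|u_0\|\le U. \tag{9}$$

Let $\bar u_n$ be the solution with the same initial value and all $f_n=0$. The subscript $+$ marks values at the end of the cycle.

**Lemma 4.1.** *There is $\Gamma_0$ of the form $Cm^k$, with $C$ and $k$ absolute, such that $\Gamma_0\varepsilon\le1$ implies*

$$\sum_n\mu_n\|Su_n\|\le\Gamma_0U,\qquad \sum_n\mu_n\|S(u_n-\bar u_n)\|+H\|S(u_+-\bar u_+)\|\le\Gamma_0\varepsilon U .$$

A direct induction over (4) would lose a factor $\Gamma$ at each order. We compare the error with the motion of the unperturbed solution instead, so that the losses are added rather than multiplied.

PROOF. Replace $u_n$ by $(u_n,U)$ and $T$ by $T\oplus0$. Then $\|u_0\|\le2U$, and $f_n=\mu_nG_nSu_n$ for some linear operators with $\|G_n\|\le2\varepsilon$. We keep the $G_n$ fixed. The recursion is now linear and can be started at any sub-block from any vector.

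For a sub-block of order $j\ge1$ and a starting vector $u$, let $u_n$ and $\bar u_n$ be the perturbed and unperturbed solutions. For $b\ge1$ define

$$W_b(u)=\sum_n\frac{\mu_n\|S\bar u_n\|}{b+\ell_n},\qquad Z_b(u)=\sum_n\frac{\mu_n\|S(u_n-\bar u_n)\|}{b+\ell_n},\qquad[u]_j=\|\min\{1,4^jS\}u\|,$$

where the sums run over the sub-block.

*Step 1.* We show that

$$c\,\frac{[u]_j}{b+4^j}\le W_b(u)\le\Gamma\,\frac{[u]_j}{b+4^j}. \tag{10}$$

For $s=\lambda+1/H$ and $t\le2H$ we have $1+(1+t)s\le5(1+t\lambda)$. Lemma 3.1(ii) therefore gives

$$|\Pi(\lambda)|\le\frac{\Gamma}{1+(1+t)s},\qquad\text{and hence}\qquad\|S\bar u_n\|\le\frac{\Gamma[u]_j}{1+t_n}. \tag{11}$$

The second bound also holds at the end of the block. By Lemma 3.1(i), $(1+t_n)+(b+\ell_n)\ge c(b+4^j)$. Consequently

$$\sum_n\frac{\mu_n}{(1+t_n)(b+\ell_n)}\le\frac C{b+4^j}\sum_n\Bigl(\frac{\mu_n}{1+t_n}+\frac{\mu_n}{1+\ell_n}\Bigr)\le\frac{Cm}{b+4^j}.$$

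In the last step we used $v\le C\log(1+v)$ for $0\le v\le160$ and telescoped. This proves the upper bound.

Let $\Pi_n$ be the product of the factors before step $n$, and put $\Sigma(\lambda)=\sum_n\mu_n|\Pi_n(\lambda)|$. Then $|1-\Pi_n|\le\lambda\Sigma$. So either $\lambda\Sigma\ge1/2$, or all $\Pi_n\ge1/2$. In both cases $s\Sigma\ge c\min\{1,4^js\}$. The triangle inequality gives

$$\sum_n\mu_n\|S\bar u_n\|\ge\|S\Sigma(T)u\|\ge c[u]_j,$$

which proves the lower bound.

*Step 2.* Suppose that $Z_1(u)\le W_1(u)$. The error $e$ at the end of the block is the sum of the $f_n$, each multiplied by the product over the steps after $n$. By (11) and (10),

$$\|(I+4^jS)e\|\le\Gamma\varepsilon\sum_n\frac{4^j\mu_n\|Su_n\|}{1+\ell_n}\le\Gamma\varepsilon\,4^jW_1(u)\le\Gamma\varepsilon[u]_j. \tag{12}$$

*Step 3.* We find $\Gamma_*$ such that, if $m\Gamma_*\varepsilon\le1$, every sub-block of order $j$ satisfies

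$$Z_b(u)\le j\,\Gamma_*\varepsilon\,W_b(u)\qquad\text{for all }u\text{ and all }b\ge1. \tag{13}$$

For $j=1$ the left side is zero. Assume (13) for order $j$; in particular $Z_b\le W_b$ for that order. A block of order $j+1$ consists of a left block, a step $\mu\le4^{j+1}$, and a right block. We mark quantities of the left and right blocks by one and two primes.

The left block contributes $Z'_{b'}(u)\le j\Gamma_*\varepsilon W'_{b'}(u)$ to $Z_b(u)$, where $b'$ is $b$ plus the sum of all later steps. Its output is $v+e$, where the unperturbed output satisfies $4^j\|Sv\|\le\Gamma[u]_j$ and $e$ satisfies (12).

The middle step therefore contributes at most $\Gamma\varepsilon[u]_j/(b+4^j)$. Its output is $\tilde v+\tilde e$, where $\tilde v=(I-\mu T)v$ and

$$\|\tilde e\|\le\|e\|+\mu\|Se\|+2\varepsilon\mu\|S(v+e)\|\le\Gamma\varepsilon[u]_j .$$

By linearity and (10), the right block contributes at most

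$$Z_b''(\tilde v)+Z_b''(\tilde e)+W_b''(\tilde e)\le j\Gamma_*\varepsilon W_b''(\tilde v)+\Gamma\varepsilon\frac{[u]_j}{b+4^j}.$$

We have $W'_{b'}(u)+W_b''(\tilde v)\le W_b(u)$. The lower bound in (10) gives $[u]_j/(b+4^j)\le CW_b(u)$. Adding the three contributions yields

$$Z_b(u)\le(j\Gamma_*+\Gamma)\,\varepsilon\,W_b(u).$$

This last $\Gamma$ depends neither on $j$ nor on $\Gamma_*$. Taking it as $\Gamma_*$ proves (13).

Finally apply (10) and (13) with $j=m$ and $b=H$, together with (12). ■

## 5 Analysis of one cycle

The next result says that every step of a cycle is short enough to reduce the error. It also says that the whole cycle reduces the residual like one implicit step of length comparable to $H$.

**Proposition 5.1.** *Assume (A1) and (A2), let $0<\eta\le1/2$, and choose the parameters as in Section 3, with $\varepsilon_0$ also small depending on $\eta$. Let a cycle start at $\xi$ with $x=J_p(\xi)\in\mathcal B_\varrho$, residual $r$ and gradient $g$. Suppose that its level $m$ is admissible at $\xi$, and put $H=4^m$. Then the cycle is well defined, and:*

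*(i) $\|r_n-r\|\le\eta\|r\|$ for all its iterates, including the last;*

*(ii) $E_{\xi_n}(\mu_ng_n)\le\eta\,\mu_n\|r_n\|^2$ for all its steps;*

*(iii) with a constant $c_0>0$ depending only on $q$,*

$$\Omega(x_+)+c_0\frac{E_{\xi_+}(Hg_+)}H\le\Omega(x)+\eta\,\frac{E_\xi(Hg)}H .$$

PROOF. Number the steps of the cycle from $0$. Put

$$\varepsilon=\varepsilon_m,\quad A=F'(x),\quad M=M_\xi,\quad T=MA^*AM^*,\quad S=T+H^{-1}I,$$

$$E=E_\xi(Hg),\quad U=\sqrt{E/H},\quad w_n=Mg_n,\quad u_n=S^{-1/2}w_n .$$

Then $0\le T\le I$, $\|w_0\|\le U/\sqrt H$, $\|u_0\|\le U$ and $\|w_n\|\le\sqrt H\|Su_n\|$. By (8a), $U\le\varepsilon\|r\|$.

For $p>2$ we also put $\sigma=E^{1/2-1/p}$ and $\beta=E^{1/p}/H$. The definitions and (8c) give

$$\|g\|\le\beta,\qquad\sigma\sqrt H\le\varepsilon,\qquad\sigma\beta=U/\sqrt H,\qquad U\le\varepsilon\beta. \tag{14}$$

*Step 1: $\Omega$ is nearly quadratic.* Equip $\mathcal X$ with the norm $\|h\|_H=\|Ah\|+H^{-1/2}\|h\|$, and let $\|\cdot\|_H^*$ be the dual norm. We have $\|h\|_H\le2\|h\|$ and $\|M^*w\|_H\le C\|S^{1/2}w\|$. By duality,

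$$\|\phi\|+\|S^{-1/2}M\phi\|\le C\|\phi\|_H^*. \tag{15}$$

Let $\mathcal U=\{x':\|x'-x\|_H\le\|r\|\}$. By (8b), $\|x'-x\|\le\varepsilon$ on this convex set, so Lemma 2.2 applies there. Applied at $x$, it gives

$$\|(F'(x')-A)k\|\le C\sqrt H\,\|x'-x\|_H\|k\|_H\le C\varepsilon\|k\|_H .$$

Let $x'$ and $x'+h$ lie in $\mathcal U$. Integrating this estimate, and applying Lemma 2.2 at $x'$, we obtain

$$\|F(x'+h)-F(x')-Ah\|\le C\varepsilon\|h\|_H,\qquad\|(F'(x'+h)-F'(x'))k\|\le C\sqrt H\|h\|_H\|k\|_H .$$

In particular, the residual $r'$ at $x'$ satisfies $\sqrt H\|r'\|\le C\varepsilon$. We insert these bounds in

$$\langle\Omega'(x'+h)-\Omega'(x'),k\rangle=\langle r',(F'(x'+h)-F'(x'))k\rangle+\langle F(x'+h)-F(x'),F'(x'+h)k\rangle$$

and conclude that

$$\|\Omega'(x'+h)-\Omega'(x')-A^*Ah\|_H^*\le C\varepsilon\|h\|_H . \tag{16}$$

*Step 2: reduction to (9).* Define $z_n$, $f_n$ and $a_n$ by

$$x_{n+1}-x_n=-\mu_nM^*w_n+z_n,\qquad u_{n+1}=(I-\mu_nT)u_n+f_n,\qquad a_n=\mu_n(\|Su_n\|+U/H).$$

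We prove by induction that, for a suitable $\Gamma_1$,

$$x_{n+1}\in\mathcal U,\qquad\|z_n\|+\|f_n\|\le\Gamma_1\varepsilon a_n. \tag{17}$$

Suppose that (17) holds for all indices below $n$, and that $\Gamma_0\Gamma_1\varepsilon\le1$. Apply Lemma 4.1 to the recursion continued from $u_n$ without perturbations. Together with (16), this gives

$$\sum_{i\le n}a_i\le\Gamma U,\qquad\|x_i-x\|_H+\|g_i-g\|\le\Gamma U\quad(i\le n). \tag{18}$$

Here and in the rest of this step, $\Gamma$ does not depend on $\Gamma_1$.

If $p=2$, then $z_n=0$. Let $p>2$. By (14) and (18), $\|g_i\|\le2\beta$ for $i\le n$. Every point $\xi+\zeta$ on the segment from $\xi_n$ to $\xi_{n+1}$ therefore satisfies

$$\|\zeta\|\le4H\beta,\qquad\|M\zeta\|\le\sqrt H\sum_{i\le n}a_i,\qquad\text{and so}\qquad E_\xi(\zeta)\le\Gamma E. \tag{19}$$

The vector $z_n$ is the mean of $-\mu_n(B_{\xi+\zeta}-B_\xi)g_n$ over this segment. Lemma 2.1(ii) and (14) give

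$$\|z_n\|\le\Gamma\mu_n\sigma(\|w_n\|+\sigma\beta)\le\Gamma\varepsilon a_n .$$

In both cases $\|x_{n+1}-x_n\|_H\le Ca_n$. Hence $\|x_{n+1}-x\|_H\le\Gamma U\le\|r\|$, that is, $x_{n+1}\in\mathcal U$. Now (16) yields

$$\|g_{n+1}-g_n+\mu_nA^*AM^*w_n\|_H^*\le\|z_n\|+C\varepsilon a_n .$$

Applying $S^{-1/2}M$ and using (15), we get $\|f_n\|\le\Gamma\varepsilon a_n$. This determines $\Gamma_1$ and proves (17). Thus (18), Lemma 4.1 and, for $p>2$, (19) apply to the whole cycle.

*Step 3: proof of (i) and (ii).* By Step 1 and (18), $\|r_n-r\|\le\Gamma U\le\Gamma\varepsilon\|r\|$. This is (i).

Next, $\|u_n\|\le U+2\sum_ia_i\le\Gamma U$, so

$$\mu_n\|w_n\|^2\le\mu_n\|Su_n\|\,\|u_n\|\le\Gamma U^2 .$$

For $p>2$ we also have $\|M_{\xi_n}g_n\|\le\|w_n\|+\Gamma\sigma\beta$ and $\mu_n^{p-1}\|g_n\|^p\le2^pU^2$. Since $\mu_n\le H$, it follows for all $p$ that

$$E_{\xi_n}(\mu_ng_n)\le\Gamma\mu_nU^2\le\Gamma\varepsilon^2\mu_n\|r\|^2 .$$

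Together with (i), this proves (ii).

*Step 4: proof of (iii).* Let $t$ and $P$ be as in Lemma 3.1(iii), and put $Q(\lambda)=(1-P(\lambda))/\lambda$. Put $\zeta=\xi_+-\xi=-\sum_n\mu_ng_n$. Lemma 4.1 gives

$$\|S^{1/2}(M\zeta+Q(T)w_0)\|\le\Gamma\varepsilon U,\qquad\|w_+-P(T)w_0\|\le\Gamma\varepsilon U/\sqrt H .$$

In particular $\|w_+\|\le2U/\sqrt H$.

Let $\Phi(\phi)=J_p(\xi+\phi)-J_p(\xi)-B_\xi\phi$. Then $x_+-x=M^*M\zeta+\Phi(\zeta)$, and $\Phi(\zeta)=\sum_nz_n$ has norm at most $\Gamma\varepsilon U$. Integrating (16) from $x$ to $x_+$, we find

$$\begin{aligned}\Omega(x_+)-\Omega(x)&\le\langle g,x_+-x\rangle+\tfrac12\|A(x_+-x)\|^2+\Gamma\varepsilon U^2\\&\le-\bigl\langle\bigl(Q(T)-\tfrac12TQ(T)^2\bigr)w_0,w_0\bigr\rangle+\langle g,\Phi(\zeta)\rangle+\Gamma\varepsilon U^2 .\end{aligned}$$

By Lemma 3.1(iii), $Q-\frac12\lambda Q^2=(1-P^2)/(2\lambda)\ge tP^2$. Since also $\|g-g_+\|\le\Gamma U$, we obtain

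$$\Omega(x_+)-\Omega(x)\le-t\|w_+\|^2+\langle g_+,\Phi(\zeta)\rangle+\Gamma\varepsilon U^2. \tag{20}$$

We may replace $\zeta$ by $-tg_+$ in (20). For $p=2$ this is trivial, because $\Phi=0$. For $p>2$, (18) gives $\|\zeta+tg_+\|\le\Gamma HU$. Also $E_\xi(\phi)\le\Gamma E$ on the segment from $\zeta$ to $-tg_+$, by convexity of $E_\xi$. On that segment Lemma 2.1(ii) and (14) give

$$\|(B_{\xi+\phi}-B_\xi)g_+\|\le\Gamma\varepsilon U/H .$$

By symmetry of the operators $B$, the replacement costs at most $\Gamma\varepsilon U^2$.

Using Lemma 2.1(i) and $t\ge H/40$, we arrive at

$$\Omega(x_+)-\Omega(x)\le\langle g_+,J_p(\xi-tg_+)-J_p(\xi)\rangle+\Gamma\varepsilon U^2\le-c\,\frac{E_\xi(Hg_+)}H+\Gamma\varepsilon U^2 .$$

For $p=2$ this is (iii). For $p>2$ it remains to change the base point. Young's inequality and $HU\le\varepsilon E^{1/p}$ give

$$E_{\xi_+}(Hg_+)\le CE_\xi(Hg_+)+C\|\zeta\|^p\le CE_\xi(Hg_+)+C(\Gamma HU)^p\le CE_\xi(Hg_+)+\Gamma\varepsilon E .$$

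Since $U^2=E/H$, (iii) follows. ■

## 6 Convergence results

Put $c_1=\frac14\bigl(1-L-(1+L)/\tau\bigr)>0$. Let $C_q$ be a constant with $D(\xi+\zeta,\xi)\le C_qE_\xi(\zeta)$. We fix $\eta\le1/2$ so small that

$$1-L-\frac{1+L}{(1-\eta)\tau}\ge2c_1,\qquad C_q\eta\,(8/c_1)^{p-1}\le c_1,\qquad4^{p-1}\eta\le\frac{c_0}2. \tag{21}$$

Throughout this section the parameters are chosen as in Section 3, such that Proposition 5.1 holds with this $\eta$. Constants may now also depend on $\tau,\varepsilon_0,\kappa$ and $C_S$, but not on $\delta$ or $y^\delta$.

**Lemma 6.1.** *Assume (A1)–(A3). All iterates of Algorithm 3.1 lie in $\mathcal B_\varrho$. For every step and every solution $\hat x\in\mathcal B_\varrho$ of (1),*

$$\Delta(\hat x,x_{n+1})\le\Delta(\hat x,x_n)-c_1\mu_n\|r_n\|^2,\qquad\mu_n\|r_n\|^2\le\tfrac18\Delta(\hat x,x_n). \tag{22}$$

*For $\delta>0$ the algorithm terminates.*

PROOF. Suppose that $x_0,\dots,x_n\in\mathcal B_\varrho$. By Proposition 5.1(i) and (21), $\|r_n\|\ge(1-\eta)\tau\delta\ge\delta$. The tangential cone condition gives

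$$\langle g_n,x_n-\hat x\rangle\ge(1-L)\|r_n\|^2-(1+L)\delta\|r_n\|\ge2c_1\|r_n\|^2 .$$

For $1\le\alpha\le8/c_1$ put $\xi'=\xi_n-\alpha\mu_ng_n$. Proposition 5.1(ii) and (21) give

$$\Delta(\hat x,J_p(\xi'))-\Delta(\hat x,x_n)=D(\xi',\xi_n)-\alpha\mu_n\langle g_n,x_n-\hat x\rangle\le-c_1\alpha\mu_n\|r_n\|^2 .$$

The choices $\alpha=1$ and $\alpha=8/c_1$ prove (22). By (A3), $x_{n+1}\in\mathcal B_\varrho$. Termination follows from $\mu_n\|r_n\|^2\ge\delta^2$. ■

Part (i) of the next theorem is proved by the argument of [6], in the Banach space form used in [7].

**Theorem 6.1.** *Assume (A1)–(A3).*

*(i) For $\delta=0$, Algorithm 3.1 either stops at a solution of (1) or converges in norm to one.*

*(ii) If $0<\delta_i\to0$, the final iterates have a subsequence that converges in norm to a solution. If $x_*$ is the only solution in $\mathcal B_\varrho$, the whole sequence converges to $x_*$.*

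PROOF. (i) Suppose that the algorithm does not stop. By (22), $\sum\mu_n\|r_n\|^2<\infty$, so $r_n\to0$. For $l<k$, let $j$ minimize $\|r_n\|$ over $l\le n\le k$. The cone condition gives $\|F'(x_n)(x_j-x_*)\|\le6\|r_n\|$ on this range. For $i\in\{l,k\}$ we get

$$\Delta(x_j,x_i)=\Delta_i-\Delta_j+\langle\xi_j-\xi_i,x_j-x_*\rangle\le|\Delta_i-\Delta_j|+6\sum_{n\ge l}\mu_n\|r_n\|^2 .$$

The right side tends to zero as $l\to\infty$. By Lemma 2.1(iii), $(x_n)$ is a Cauchy sequence, and its limit solves (1). Only (22) and $\mu_n\ge1$ were used.

(ii) Continue each run after its stopping index with steps equal to zero. For fixed $n$, the step $\mu_n$ can take only finitely many values, because its level is at most $n+1$. Along a diagonal subsequence, each $\mu_n$ is eventually constant.

By continuity of $F$, $F'$ and $J_p$, the $n$-th iterates then converge to the iterates $x_n$ of (2) with exact data and these step sizes. The limits satisfy (22). If some $\mu_n=0$, then $r_n=0$ and the sequence is constant from there on. Otherwise the argument of (i) applies. In both cases $x_n$ tends to a solution $\hat x\in\mathcal B_\varrho$.

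By monotonicity, the final iterates satisfy

$$\limsup_{i\to\infty}\Delta\bigl(\hat x,x^{\delta_i}_{N(\delta_i)}\bigr)\le\Delta(\hat x,x_n)\qquad\text{for every }n.$$

Letting $n\to\infty$ and using Lemma 2.1(iii) proves (ii). ■

Now let $0<\delta\le1$ and $N=N(\delta)$. Let $\mathcal T(\rho)$ be the sum of those $\mu_n$, $n<N$, for which $\|r_n\|\ge\rho$. By (22), the estimate

$$\mathcal T(\rho)\le C\rho^{-2/(1+\nu)},\qquad0<\rho\le1, \tag{23}$$

always holds with $\nu=0$. The next proof follows the strategy of Jin [11] in tracking a sequence in the data space.

**Theorem 6.2.** *Assume (A1)–(A4). Then (23) holds with the $\nu$ of (A4), and*

$$\Delta_N\le C\delta^{2\nu/(1+\nu)},\qquad\|x_N-x_*\|\le C\delta^{\nu/(1+\nu)} .$$

PROOF. We have $\xi_n=\xi_0+A_*^*\chi_n$, where $\chi_0=0$ and $\chi_{n+1}=\chi_n-\mu_nR_{x_n}^*r_n$. The function $\varphi(\chi)=D(\xi_0+A_*^*\chi,\xi_*)$ is convex, with $\varphi(\chi_n)=\Delta_n$ and $\varphi'(\chi_n)=A_*(x_n-x_*)$. By (3), (A4) and Lemma 2.1(iii),

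$$\|R_{x_n}\|\le2,\qquad\|R_{x_n}^*r_n-\varphi'(\chi_n)\|\le C\sqrt{\Delta_n}\,\|r_n\|+2\delta .$$

Fix $t\ge1$ and put $b_n=\|\chi_n-\chi^t\|$. Convexity gives

$$b_{n+1}^2\le b_n^2+2\mu_n(\varphi(\chi^t)-\Delta_n)+2\mu_nb_n\bigl(C\sqrt{\Delta_n}\|r_n\|+2\delta\bigr)+4\mu_n^2\|r_n\|^2 .$$

By (22), the last term is at most $\mu_n\Delta_n/2$. Young's inequality then yields

$$b_{n+1}^2+\mu_n\Delta_n\le\bigl(1+C\mu_n\|r_n\|^2+\mu_n/t\bigr)b_n^2+\mu_n\bigl(2\varphi(\chi^t)+4t\delta^2\bigr).$$

Let $s_n=\sum_{i<n}\mu_i$. We have $\sum\mu_n\|r_n\|^2\le C$, and $\Delta_n$ is decreasing. Gronwall's inequality therefore gives

$$b_n^2+s_n\Delta_n\le C(t^{1-\nu}+t^2\delta^2)\qquad\text{if }n\le N\text{ and }s_n\le t. \tag{24}$$

All residuals before the stopping index are at least $\delta$, so it suffices to prove (23) for $\rho\ge\delta$. Put $t_\rho=\rho^{-2/(1+\nu)}$. If $s_N\le t_\rho$, there is nothing to show.

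Otherwise let $n$ be the first index with $s_n\ge t_\rho$. Lemma 3.1(i) gives $s_n\le Ct_\rho$, and (24) with $t=s_n$ gives $\Delta_n\le Ct_\rho\rho^2$. By (22), the remaining steps with residual at least $\rho$ have sum at most $Ct_\rho$. This proves (23).

In particular $s_N\le Ct_\delta$. Take $t=\max\{s_N,t_\delta\}$ in (24). The stopping rule gives $\|A_*(x_N-x_*)\|\le C\delta$. By convexity,

$$\Delta_N\le\varphi(\chi^t)+C\delta b_N\le C\delta^{2\nu/(1+\nu)} .$$

The norm estimate follows from Lemma 2.1(iii). ■

We come to the main result.

**Theorem 6.3.** *Assume (A1)–(A3) and put $\nu=0$, or assume (A1)–(A4). With the parameters chosen as above, Algorithm 3.1 satisfies, for $0<\delta\le1$,*

$$N(\delta)\le C\,\delta^{-\gamma}\bigl(\log(2+1/\delta)\bigr)^{2\kappa+1},\qquad\gamma=\begin{cases}\dfrac1{1+\nu},&q=2,\\[2mm]\dfrac{4-\nu(2-q)}{(1+\nu)(4-q)},&1<q<2.\end{cases}$$

PROOF. Let cycle $k$ have level $m_k$, and put $H_k=4^{m_k}$. It has fewer than $\sqrt{H_k}$ steps. With the values at its end, define

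$$d_k=E_{\xi_+}(H_kg_+)/H_k,\qquad V_k=\Omega(x_+)+c_0d_k .$$

The function $H\mapsto E_\xi(Hg)/H$ is increasing, and it grows by a factor at most $4^{p-1}$ when $H$ is multiplied by 4. Also $H_{k+1}\le4H_k$. So Proposition 5.1(iii) and (21) give, for every cycle except the last,

$$V_{k+1}\le V_k-\tfrac{c_0}2d_k. \tag{25}$$

If $r$ is the residual at the start of cycle $k$, then Proposition 5.1 and (8) also give $\delta^2/2\le V_k\le\|r\|^2\le1$.

Put $\Lambda=\log(2+1/\delta)$. By (8b), $m_k\le C\Lambda$. Hence $\varepsilon_{m_k+1}\ge\underline\varepsilon:=c\Lambda^{-\kappa}$.

We divide the cycles into classes according to $\rho^2\le V_k<4\rho^2$, where $\rho=1,\frac12,\frac14,\dots$. There are at most $C\Lambda$ nonempty classes, and each has $\rho\ge c\delta$. All residuals in the cycles of a class lie in $[\rho/2,C\rho]$. By (23) and (25), in each class

$$\sum H_k\le C\rho^{-2/(1+\nu)},\qquad\sum d_k\le C\rho^2, \tag{26}$$

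where the last cycle is omitted from the second sum.

Call cycle $k$ *blocked* if it is not the last and $m_{k+1}\le m_k$. Each run of increasing levels ends with a blocked cycle or with the last cycle, and the run has at most twice as many steps as that cycle. The last cycle has at most $C\delta^{-1/(1+\nu)}$ steps. It remains to sum $\sqrt{H_k}$ over the blocked cycles of one class.

At the end of a blocked cycle, the level $m_k+1$ violates one of the conditions (8).

If (a) is violated, then $d_k\ge c\underline\varepsilon^2\rho^2$. If (b) is violated, then $H_k\ge c\underline\varepsilon^2\rho^{-2}$. By (26), each case occurs at most $C\underline\varepsilon^{-2}$ times in the class. These cycles contribute at most $C\underline\varepsilon^{-2}\rho^{-1/(1+\nu)}$ steps.

If $q<2$ and (c) is violated, then $H_k(H_kd_k)^{1-2/p}\ge c\underline\varepsilon^2$. Taking the $q$-th power gives $H_k^2d_k^{2-q}\ge c\underline\varepsilon^4$. With $s=(2-q)/(8-2q)$, this implies

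$$\sqrt{H_k}\le C\underline\varepsilon^{-1}H_k^{1-s}d_k^{\,s}.$$

By Hölder's inequality and (26), these cycles contribute at most

$$C\underline\varepsilon^{-1}\rho^{-2(1-s)/(1+\nu)}\rho^{2s}=C\underline\varepsilon^{-1}\rho^{-\gamma}$$

steps. Since $s\le1/6$ and $\nu\le1$, we have $\gamma\ge1/(1+\nu)$. Summing over the classes proves the theorem. ■

**Remark 6.1.** For linear $F$ and exact data, (2) is gradient descent for the convex function $\varphi$ above. The convex exponent $3/4$ of [14] corresponds to $\nu=1$ and $q\le3/2$, where Theorem 6.3 gives $\gamma\le0.7$. On the other hand, our gain vanishes as $q\uparrow2$, because the Hölder exponent in Lemma 2.1(ii) tends to zero. For $\nu=1$ and $q<2$ close to 2, the silver exponent $0.786\ldots$ of [2] is smaller than $\gamma$. We do not expect $\gamma$ to be sharp there.

## 7 Two examples

**a) A linear benchmark example**

The following classical argument (cf. [3, 15]) shows that the exponent for $q=2$ cannot be improved.

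Let $P$ be a polynomial of degree at most $n$ with $P(0)=1$. Markov's inequality on $[0,1]$ gives a point $\lambda\in[1/(4n^2),1]$ with $|P(\lambda)|\ge1/2$. By the minimax theorem, there is a probability measure $\varsigma$ on $[0,1]$ such that

$$\int\lambda^{1+\nu}P(\lambda)^2\,d\varsigma\ge\tfrac14(2n)^{-2(1+\nu)}$$

for all such $P$ simultaneously.

Take $\mathcal X=\mathcal Y=L^2(\varsigma)$, and let $A$ be multiplication by $\sqrt\lambda$. Put $x_0=0$, $x_*=\lambda^{\nu/2}$ and $y^\delta=y$. Every method whose $n$-th iterate lies in the $n$-th Krylov space has residual at least $\frac12(2n)^{-(1+\nu)}$. This includes (2) with arbitrary step sizes, momentum methods and conjugate gradients. In the worst case over such problems, all of them need at least $c\delta^{-1/(1+\nu)}$ steps.

**b) A nonlinear application**

On a bounded interval $[t_0,t_1]$ consider $F:L^q\to L^2$ given by

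$$[F(x)](t)=k\bigl(t,[Vx](t)\bigr),\qquad[Vx](t)=\int_{t_0}^tx(s)\,ds .$$

Assume that $k$ is smooth, with $0<c\le\partial_2k\le C$ and $|\partial_2^2k|\le C$, in a uniform neighbourhood of the graph of $Vx_*$. Since $V:L^q\to L^\infty$ is bounded, we have near $x_*$ the pointwise estimate

$$|F(\tilde x)-F(x)-F'(x)(\tilde x-x)|\le C|V(\tilde x-x)|^2\le C\|\tilde x-x\|\,|F(\tilde x)-F(x)| .$$

So (A2) holds on a small ball. The factorization in (A4) also holds, with $R_x$ the multiplication by $\partial_2k(\cdot,Vx)/\partial_2k(\cdot,Vx_*)$.

The option pricing operator of [7], extended by its defining formula to a ball around a positive solution, has this form. For $\mathcal X=L^{1.1}$ and a sufficiently close initial guess, Theorem 6.3 gives $N(\delta)=O(\delta^{-1.38})$. If also $\xi_*-\xi_0\in\mathcal R(A_*^*)$, then $N(\delta)=O(\delta^{-0.54})$ and the error is $O(\sqrt\delta)$.

## 8 Conclusions

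For operators of degree $(1,1)$ between Hilbert spaces and a close initial guess, step size control alone gives Landweber iteration the optimal order of iteration numbers, up to logarithms. The error still decreases in every step. For $\mathcal X=L^q$ with $1<q<2$ and a Hilbert data space, the same construction lowers the exponent strictly.

The exponent $\kappa$ produced by our proof is large and the constants have not been optimized. The results therefore concern the order as $\delta\to0$, and we make no claim about efficiency at practical noise levels. The best exponent for $q<2$ and the case of non-Hilbert data spaces are not settled here.
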